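# Which surrogate explanations are consistent?

Claude

*Autonomous unpublished manuscript*

## Abstract

LIME and KernelSHAP explain a prediction by fitting an additive surrogate to the model. The fit depends on a loss, a kernel and a regulariser. Lundberg and Lee state that local accuracy, missingness and consistency dictate all three. Their argument needs the symmetry axiom to be redundant, which van Batenburg showed to be false. In this paper we determine which choices are actually consistent.

Our first result classifies the locally accurate, consistent surrogate explanations. The kernel may be asymmetric and may vanish, the loss may differ between coalitions, and the regulariser may be discontinuous. With at least three features and finite weights, every such explanation is linear, and it comes from a path, a cycle or a complete graph on the features. With $d$ features it uses exactly $d+1$, $2d$, $d^2-d+2$ or $2^d$ model evaluations. Outside the path case the loss must be the squared loss. We also treat infinite weights.

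Our second result drops local accuracy. For positive kernels, strictly convex losses, non-degenerate convex regularisers and $d\ge5$, consistency alone forces the squared loss, and we describe the possible kernels. With a ridge or lasso penalty, the kernel must make the features independent.

# 1 Introduction

A model rejects a loan application, and the applicant wants to know which data mattered. A common answer is to evaluate the model with some features hidden, fit an additive function to the outcomes, and report its coefficients. This is the LIME framework [3]. The user has to choose a loss that measures the fit, a kernel that weights the sets of visible features, and a regulariser that keeps the explanation simple.

Lundberg and Lee [2] proposed to settle these choices by axioms. Their *Theorem 1* says that only the Shapley values satisfy local accuracy, missingness and consistency. Their *Theorem 2* presents the squared loss, the Shapley kernel and the zero regulariser as the choices that give LIME these properties.

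Van Batenburg [1] examined both results. He showed that *Theorem 1* needs the symmetry axiom of Young [4]: removing the features in a fixed order satisfies the other three properties. He also proved in full that the choices in *Theorem 2* give the Shapley values. This leaves open whether these choices are necessary, and what the alternatives are.

Earlier work mostly fixes the squared loss. Charnes et al. [5] found the Shapley kernel, and Ruiz, Valenciano and Zarzuelo [6] studied all symmetric kernels. Tsai, Yeh and Ravikumar [7] characterised the Shapley kernel for unregularised least squares with positive weights, assuming symmetry. Product kernels give weighted Banzhaf values [8]. If the objective need not be a sum over coalitions, every linear value is a least squares solution [9]. Recently, Li et al. [10] proposed $p$-th power losses as a source of nonlinear explanations.

**Main contributions:** We classify consistent surrogate explanations with the loss, kernel and regulariser all unknown. Chapter 2 contains the definitions. Chapter 3 gives the examples and states the classification (Theorem 7). Chapter 4 solves the least squares case, including zero weights, by attaching a graph to the kernel. Chapter 5 reduces general losses and regularisers to this case and then treats infinite weights (Theorem 13). Chapter 6 removes local accuracy (Theorem 15).

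# 2 Explanations and surrogate models

## 2.1 Simplified models

We fix the point to be explained and let $N=[d]$ be its set of active features. Missingness assigns zero to all other features, so we disregard them. As in [1], a model induces a simplified model $v:2^N\to\mathbb R$, and every such function arises in this way. We call $v$ a *game*, without requiring $v(\emptyset)=0$. An *explanation* maps each game $v$ to a vector $\phi(v)\in\mathbb R^d$.

We write $S+i$, $S-i$ and $S^c$ for $S\cup\{i\}$, $S\setminus\{i\}$ and $N\setminus S$. The family of nonempty proper subsets of $N$ is $\mathcal P^*$. The indicator vector of $S$ is $1_S$, and $e_S$ is the game that equals $1$ at $S$ and $0$ elsewhere.

A vector $a\in\mathbb R^d$ is identified with the game $a(S)=\sum_{i\in S}a_i$. Adding a constant gives an *affine* game. We put
$$E=\{a\in\mathbb R^d:a(N)=0\},\qquad V_0=\{v:v(\emptyset)=v(N)=0\}.$$
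The contributions of feature $i$ are $D_iv(S)=v(S+i)-v(S)$ for $S\subseteq N-i$. The feature is *null* in $v$ if $D_iv=0$.

## 2.2 Properties

**Property 1 (Local accuracy).** For every game $v$, we have $\sum_i\phi_i(v)=v(N)-v(\emptyset)$.

**Property 2 (Consistency).** If $D_iv\ge D_iv'$, then $\phi_i(v)\ge\phi_i(v')$.

Property 2 is called restricted consistency in [1]. It implies Young's *marginality*: $\phi_i(v)$ depends only on $D_iv$.

The *marginal vector* of an ordering of $N$ gives each feature its contribution to the set of its predecessors. Mixtures of marginal vectors, the random order values of Weber [11], satisfy both properties.

There are also nonlinear examples. Let $z=v(\{1,2\})-v(\{1\})-v(\{2\})+v(\emptyset)$. Starting from the Shapley values, transfer $\sin(z)/d^2$ from feature 2 to feature 1. Both properties are preserved, because the Shapley weights of $D_i v(\emptyset)$ and $D_iv(\{j\})$ exceed $1/d^2$. So linearity has to be proved, and we do not use the additivity theorem for marginalist values stated in [12].

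## 2.3 Surrogate explanations

**Definition 3 (Loss).** A *loss* is a function $\ell(y,t)$ on $\mathbb R^2$ such that:

- (a) $g=-\partial\ell/\partial t$ exists and is continuous, and $\ell(t,t)=g(t,t)=0$;
- (b) for each $t$, the function $y\mapsto g(y,t)$ is nondecreasing and is differentiable outside a finite set, with positive derivative at all $y\ne t$ sufficiently close to $t$.

Here $y$ is the output of the model and $t$ that of the surrogate. The conditions imply $\ell(y,t)>0$ for $y\neq t$. Examples are $|y-t|^p$ for $p>1$, the Huber, log-cosh and expectile losses, and the Kullback–Leibler divergence between Bernoulli laws with logits $y$ and $t$.

**Definition 4 (Surrogate explanation).** Take a *kernel* $\pi:\mathcal P^*\to[0,\infty)$ with support $F$, a loss $\ell_S$ for each $S$, and any *regulariser* $\Omega:\mathbb R\times\mathbb R^d\to[0,\infty]$ with $\Omega(0,0)=0$. Put $\bar F=F\cup\{\emptyset,N\}$. We call $\phi$ a *surrogate explanation* if $\phi(v)$ depends only on the values of $v$ on $\bar F$ and minimises
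$$\sum_{S\in F}\pi(S)\,\ell_S\big(v(S),\,v(\emptyset)+\theta(S)\big)+\Omega(v(\emptyset),\theta)$$
subject to $\theta(N)=v(N)-v(\emptyset)$, with finite minimum.

The first condition only restricts how ties are broken. The constraint is local accuracy. An unconstrained minimiser that happens to match $v$ at $\emptyset$ and $N$ is also a constrained minimiser, so that situation is included.

**Definition 5 (Sound kernel).** A family $F\subseteq\mathcal P^*$ is *identifying* if no nonzero $a\in E$ vanishes on $F$. For a kernel $w$ with identifying support, $A_w$ denotes the unique surrogate explanation with kernel $w$, squared loss and no regulariser. We call $w$ *sound* if $(A_wv)_i=0$ whenever $i$ is null in $v$.

# 3 Discussion on Lundberg and Lee

## 3.1 Counterexamples: other consistent kernels

We first give a way to produce consistent kernels. Given real numbers $c_{ij}=c_{ji}$ for $i\ne j$, put $c_i(S)=\sum_{j\in S-i}c_{ij}$ and $\delta_i=c_i(N)$. The *balance equations* are
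$$w(S)\,c_i(S)=w(S+i)\,c_i(T)\quad\text{whenever }N=S\sqcup\{i\}\sqcup T\text{ and }S,T\ne\emptyset.\tag{1}$$
For nonnegative $c$, they say that $w$ is a reversible measure for the voter model with edge weights $c$, away from its two absorbing states (see [14, 15] for these notions).

**Lemma 6.** Let $d\ge3$ and let $w$ have identifying support. Suppose that (1) holds and all $\delta_i>0$. For $S\subseteq N-i$, let $q_i(S)$ be whichever side of (1) is defined. Then $q_i\geq0$ and
$$(A_wv)_i=\frac{\sum_Sq_i(S)\,D_iv(S)}{\sum_Sq_i(S)}.\tag{2}$$
In particular, $A_w$ is consistent and $w$ is sound.

*Proof.* The two sides of (1) cannot both be negative, since $c_i(S)+c_i(T)=\delta_i>0$. Also $q_i(\emptyset)=w(\{i\})\delta_i$ and $q_i(N-i)=w(N-i)\delta_i$. Hence $q_i\ge0$.

The game $\xi_i(S)=\delta_i\mathbf 1[i\in S]-c_i(S)$ is a nonzero element of $E$. Let $\theta=A_wv$ and $r=v-v(\emptyset)-\theta\in V_0$. The normal equation in direction $\xi_i$ is
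$$0=\sum_{S\in\mathcal P^*}w(S)\xi_i(S)r(S)=\sum_{S\subseteq N-i}q_i(S)\big(D_iv(S)-\theta_i\big).$$
Since the support is identifying, $w\xi_i\ne0$, so $q_i\neq0$. This gives (2). ∎

A similar computation underlies the weighting formula for regression coefficients in [16]. We apply the lemma to four families. Unlisted values of $c$ and $w$ are zero. Each support contains a maximal chain, so it is identifying.

**Paths.** Choose $c_{k,k+1}>0$ for $1\le k<d$ and $\lambda\in[0,1]$. The *path kernel* is
$$w([k])=\lambda/c_{k,k+1},\qquad w([k]^c)=(1-\lambda)/c_{k,k+1}.$$
The *path explanation* mixes the marginal vectors of $1,\dots,d$ and $d,\dots,1$ with weights $\lambda$ and $1-\lambda$. The counterexample of [1] is the case $\lambda=0$.

**Cycles.** Arrange the features in a cycle. Give its edges probabilities $\lambda_e>0$ with sum $1$, and put $c_e=1/\lambda_e$. An arc $S\in\mathcal P^*$ is joined to its complement by two edges $e,f$, and the *cycle kernel* is $w(S)=\lambda_e\lambda_f$. The explanation is the expected marginal vector of the following ordering: cut edge $e$ with probability $\lambda_e$, and traverse the remaining path in a uniformly chosen direction.

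To verify (1) in these two cases, call a set an interval if it and its complement are both connected. If exactly one of $S$ and $S+i$ is an interval, then $i$ has no neighbour across the boundary of that interval, and both sides of (1) vanish. If both are intervals, then $i$ has one edge $e$ to $S$ and one edge $e'$ to $T$, and (1) is the identity $w(S)c_e=w(S+i)c_{e'}$.

For a path, $q_i$ equals $\lambda$ along the forward chain and $1-\lambda$ along the backward chain. For a cycle, $q_i(S)=\lambda_f$ when $S$ is an arc running from $i$ to an edge $f$ not at $i$. Moreover $q_i(\emptyset)=q_i(N-i)=\lambda_e+\lambda_{e'}$ for the two edges at $i$. So (2) gives the stated explanations.

**The complete graph.** Take all $c_{ij}=1$ and the *Shapley kernel* $w(S)=(|S|-1)!\,(d-|S|-1)!$, which is proportional to the kernel in [1, 2]. Both sides of (1) equal $|S|!\,(d-|S|-1)!$, so (2) gives the Shapley values.

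**The tetrahedron.** Let $d=4$, and choose positive numbers $c_{12}=c_{34}$, $c_{13}=c_{24}$, $c_{14}=c_{23}$ with $c_{12}+c_{13}+c_{14}=1$. The *tetrahedral kernel* is $1$ on sets of odd size and $c_{ij}/(1-c_{ij})$ on $\{i,j\}$. If $S$ or $T$ equals $\{j\}$, both sides of (1) equal $c_{ij}$. Hence
$$(A_wv)_i=\tfrac14\Big[D_iv(\emptyset)+D_iv(N-i)+\sum_{j\ne i}c_{ij}\big(D_iv(\{j\})+D_iv(N-i-j)\big)\Big].$$

## 3.2 Reformulation

These examples show that *Theorem 2* of [2] fails as a uniqueness statement. Our main result says that no choice of loss, kernel and regulariser produces further examples.

**Theorem 7.** Let $d\ge3$ and let $\phi$ be a consistent surrogate explanation. Then $\Omega(\theta_0,\theta)$ depends only on $\theta_0$ and $\theta(N)$, so it has no effect on the minimisation. After renumbering the features, one of the following holds.

- (a) $F=\{[k]:1\le k<d\}$ or $F=\{[k],[k]^c:1\le k<d\}$, and $\phi$ is a path explanation.
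- (b) There are $\kappa>0$ and a cycle, Shapley or tetrahedral kernel $w$ such that $\phi=A_w$ and
$$\pi(S)\,\ell_S(y,t)=\kappa\,w(S)\,(y-t)^2\qquad\text{for all }S,y,t.$$

Conversely, all these explanations are consistent surrogate explanations.

Counting the supports gives the following.

**Corollary 8.** A consistent surrogate explanation with $d\geq3$ has
$$|\bar F|\in\{d+1,\ 2d,\ d^2-d+2,\ 2^d\}.$$
If $d\ge5$ and $|\bar F|>d^2-d+2$, then its objective is the full KernelSHAP objective, up to a positive factor and a term that is constant on the feasible set.

In particular, take KernelSHAP on a fixed sample of more than $d^2-d+2$ but fewer than $2^d$ distinct coalitions. It is inconsistent, and no reweighting, change of loss or regularisation repairs this.

Both hypotheses of the theorem matter. For $d=2$, the losses $(y-t)^2$ and $(y-t)^4$ on the two singletons give a consistent nonlinear explanation.

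For differentiability, take $|y-t|$ with weight $2^d$ on the sets $[k]$ and weight $1$ elsewhere. Every $a\in E$ satisfies $|a(S)|\le\sum_k|a([k])|$, so the unique minimiser fits all $v([k])$ exactly. It is a marginal vector, although the kernel has full support. A corner in the loss can thus act as an infinite weight. We treat infinite weights in Section 5.3.

# 4 Graph-theoretic characterisation

This chapter handles the squared loss. The graph is hidden in the inverse of the normal matrix, whose entries could initially have either sign.

**Theorem 9.** Let $d\ge3$. Up to scaling and renumbering, the sound kernels are exactly the path, cycle, Shapley and tetrahedral kernels.

*Proof.* These kernels are sound by Lemma 6. Conversely, let $w$ be sound with support $F$.

*Step 1: the balance equations hold.* Let $\bar1_S$ be the orthogonal projection of $1_S$ on $E$. The matrix $\sum_Sw(S)\bar1_S\bar1_S^T$ is positive definite on $E$. Let $L$ be its inverse there, extended by $L1_N=0$. For $v\in V_0$,
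$$A_wv=\sum_Sw(S)v(S)\,L1_S.$$
Put $c_{ij}=-L_{ij}$. Then $\delta_i=L_{ii}>0$ and $(L1_S)_i=\xi_i(S)$, with $\xi_i$ as in Lemma 6. Feature $i$ is null in $e_S+e_{S+i}$, so soundness gives (1). Moreover,
$$\sum_{i\in S,\ j\notin S}c_{ij}=1_S^TL1_S>0\qquad(S\in\mathcal P^*).\tag{3}$$

A set $S\in F$ divides $N$ into two sides. Let $o_i(S)$ be the sum of $c_{ij}$ over the side not containing $i$, and let $S'$ be obtained by moving $i$ to that side. If $i$ is alone on its side, then $S'\in\{\emptyset,N\}$ and $o_i(S)=\delta_i$. Otherwise (1) gives
$$o_i(S)=\delta_i\,\frac{w(S')}{w(S)+w(S')}.$$
We obtain two rules for $S\in F$.

- **(R1)** $o_i(S)\ge0$, with strict inequality if and only if $S'\in\bar F$.
- **(R2)** If $i$ is not alone on its side, then $o_i(S)<\delta_i$.

By (3), each side contains some $i$ with $o_i(S)>0$. Repeated use of (R1) shows that every $S\in F$ lies on a maximal chain of $2^N$ contained in $\bar F$.

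*Step 2: all $c_{ij}$ are nonnegative.* Number the features so that every $[k]$ lies in $\bar F$. We show by induction on $k$ that row $k$ of $c$ is nonnegative. By symmetry, only $c_{kj}$ with $j>k$ needs attention, so let $k<d$.

Choose a minimal $S\in F$ with $k\in S\subseteq[k]$. For $i\in S-k$, minimality and (R1) give $o_i(S)=0$. Row $i$ is nonnegative, so $c_{ij}=0$ for all $j\notin S$. Therefore $c_{kj}=o_j(S)\ge0$ for $j>k$.

Let $\Gamma$ be the graph with an edge $ij$ whenever $c_{ij}>0$. It is connected by (3). Rule (R1) now says that a feature can change sides within $\bar F$ exactly when it has a neighbour on the other side. Rule (R2) says that it has a neighbour on its own side unless it is alone there.

*Step 3: $\Gamma$ is a path, a cycle or complete.* Assume that $\Gamma$ is not a path. By Step 1, $F$ contains a singleton.

Suppose that $\{u\}\in F$ and $u$ is a leaf. Walk from $u$ to the first vertex $i$ of degree at least 3, and let $P$ be the set of vertices before $i$. Let $j,k\notin P$ be two neighbours of $i$. By (R1), the sets $P$, $P+i$, $P+i+j$ and $P+j$ lie in $F$, where the last move uses the neighbour $k$. But $j$ has no neighbour in $P$, contrary to (R2).

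So $\{u\}\in F$ implies $\deg u\ge2$. For each neighbour $u'$, rule (R1) then gives $\{u,u'\}\in F$ and $\{u'\}\in F$. Hence $F$ contains all singletons and all degrees are at least 2. If all degrees equal 2, then $\Gamma$ is a cycle.

Otherwise let $\deg i\ge3$, and let $j,k$ be any two neighbours of $i$. By (R1), $\{i,j,k\}\in F$. A third neighbour of $i$ gives $\{j,k\}\in F$, so $j$ and $k$ are adjacent by (R2). Thus the neighbours of $i$ form a clique. Each has degree at least 3, so the same applies to it. By connectedness, $\Gamma$ is complete.

*Step 4: paths and cycles.* Applying (R1) along a maximal chain through $S\in F$ shows that $S$ and $S^c$ are connected.

If $\Gamma$ is the path $1,\dots,d$, then $F$ therefore consists of sets $[k]$ and $[k]^c$. Equation (1) says that $w([k])c_{k,k+1}$ and $w([k]^c)c_{k,k+1}$ do not depend on $k$. So $w$ is a multiple of a path kernel.

If $\Gamma$ is a cycle, then $F$ consists of all arcs. Equation (1) says that $w(S)c_ec_f$, with $e,f$ the boundary edges of $S$, is unchanged when an end of the arc moves. So $w$ is a multiple of a cycle kernel.

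*Step 5: complete graphs with $d\ge4$.* Here $F=\mathcal P^*$ by (R1). We use Kolmogorov's cycle criterion [14]. Fix $i\ne j$, put $c=c_{ij}$, and split $N-i-j$ into nonempty sets $S,T$. Computing $w(S+i+j)/w(S)$ from (1) in both orders gives
$$\frac{(c_i(S)+c)(c_i(T)+c)}{c_i(S)c_i(T)}=\frac{(c_j(S)+c)(c_j(T)+c)}{c_j(S)c_j(T)}.$$
The left side equals $1+c\delta_i/(c_i(S)c_i(T))$, and similarly on the right. Hence
$$Q(S):=\sum_{k\in S,\ l\in T}\Big(\frac{c_{ik}c_{il}}{\delta_i}-\frac{c_{jk}c_{jl}}{\delta_j}\Big)=0.$$
This also holds when $S$ or $T$ is empty. The combination $Q(\{k\})+Q(\{l\})-Q(\{k,l\})$ is twice the $(k,l)$ summand. With $\eta_{ij}=c_{ij}/\sqrt{\delta_i\delta_j}$, we conclude that
$$\eta_{ik}\eta_{il}=\eta_{jk}\eta_{jl}\qquad\text{for distinct }i,j,k,l.\tag{4}$$

If $d\ge5$, there are at least three positive ratios $\eta_{ik}/\eta_{jk}$ for given $i,j$, and any two have product 1. They all equal 1, so all $\eta_{ij}$ coincide. If $d=4$, multiplying $\eta_{13}\eta_{14}=\eta_{23}\eta_{24}$ by $\eta_{13}\eta_{23}=\eta_{14}\eta_{24}$ gives $\eta_{13}=\eta_{24}$. The other opposite edges agree in the same way.

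In both cases the matrix $\eta$, with zero diagonal, has constant row sums. It also has the positive eigenvector $(\sqrt{\delta_i})_i$. By the Perron–Frobenius theorem, $\delta_i$ is constant. So $c$ is a multiple of the array in one of the last two examples of Section 3.1. Finally, (1) determines $w$ from $c$ up to scaling. ∎

# 5 Consistency forces least squares

## 5.1 Reduction to sound kernels

We now prove Theorem 7. The idea is that the derivative of a consistent surrogate explanation is a least squares explanation with a sound kernel. The proof uses Lemmas 10–12, which are stated and proved in Section 5.2.

*Proof of Theorem 7.* The converse was shown in Section 3.1. Let $\phi$ be a consistent surrogate explanation. By Lemma 10, $F$ is identifying, $\phi(0)=0$, and $\Omega$ has the stated form. Differentiating the objective therefore gives
$$\sum_{S\in F}\pi(S)\,g_S\big(v(S),\,v(\emptyset)+\phi(v)(S)\big)\,a(S)=0\qquad(a\in E).\tag{5}$$

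*Step 1: an equation for the residuals.* Put
$$G_S(y)=\pi(S)g_S(y,0),\qquad K=\Big\{\gamma\in\mathbb R^F:\sum_S\gamma_Sa(S)=0\text{ for all }a\in E\Big\},$$
and write $G(r)=(G_S(r(S)))_{S\in F}$. For $v\in V_0$, Lemma 10 gives $\phi(v-\phi(v))=0$. Applying (5) to this game yields
$$G(v-\phi(v))\in K.\tag{6}$$
Call $S$ *pinned* if $\gamma_S=0$ throughout $K$. Since $G_S$ vanishes only at 0, we may replace $G_S$ by the identity for each pinned $S$, and (6) stays true. We will use the following fact twice.

> $(*)$ Let $r\in V_0$ satisfy $G(r)\in K$. If all derivatives $w(S)=G_S'(r(S))$ exist and $w$ has identifying support, then $w$ is sound.

To prove it, let $i$ be null in $u\in V_0$, and put $a_s=\phi(r+su)$. By (6) and Lemma 11, $a_0=0$ and $a_s/s\to A_wu$. Marginality gives $(a_s)_i=(a_0)_i=0$, so $(A_wu)_i=0$. Any game in which $i$ is null can be moved into $V_0$ by subtracting an affine game in which $i$ is null. This proves $(*)$.

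*Step 2: the support.* Near 0, each $G_S$ has a continuous inverse $h_S$. Its derivative exists and is positive away from 0, and also at 0 if $S$ is pinned. Let $U$ be a small open ball around 0 in $K$. Let $U^\circ$ be the nonempty set of points of $U$ whose unpinned coordinates are all nonzero.

For $\gamma\in U^\circ$, apply $(*)$ with $r(S)=h_S(\gamma_S)$ on $F$ and $r=0$ elsewhere. It shows that
$$w_\gamma(S)=1/h_S'(\gamma_S)$$
is a sound kernel with support $F$. By Theorem 9, $F$ is a chain, a chain together with its complements, the family of arcs of a cycle, or $\mathcal P^*$.

*Step 3: the path case.* Suppose that $\bar F\subseteq\mathcal D=\{[k],[k]^c:0\le k\le d\}$. Put $x_k=D_kv([k-1])$ and $y_k=D_kv([k]^c)$. These correspond to the only two pairs $S,S+k$ in $\mathcal D$.

If two games have the same $x_k$ and $y_k$, their difference agrees on $\mathcal D$ with a game in which $k$ is null. So $\phi_k$ depends only on $(x_k,y_k)$. By Lemma 10,
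$$\phi_k=y_k+f_k(x_k-y_k),\qquad f_k(0)=0.$$
The numbers $z_k=x_k-y_k$ are arbitrary subject to $\sum_k z_k=0$, and local accuracy gives $\sum_kf_k(z_k)=0$. As $d\ge3$, taking two or three nonzero $z_k$ shows that all $f_k$ equal one additive function $f$. Consistency makes $f(z)$ and $z-f(z)$ nondecreasing. Thus $f(z)=\lambda z$ with $\lambda\in[0,1]$, which gives (a).

*Step 4: linearity near zero.* In the remaining cases, $F$ contains all singletons, and every sound kernel with support $F$ gives equal weight to $S$ and $S^c$.

The coordinates $\gamma_S,\gamma_{S^c}$ are linearly independent on $K$. Otherwise some nonzero $a\in E$ would vanish on $F\setminus\{S,S^c\}$, which contains at least $d-1$ singletons. In particular, no set is pinned.

On $U^\circ$ we have $h_S'(\gamma_S)=h_{S^c}'(\gamma_{S^c})$. By Lemma 12, $h_S$ is linear near 0. So there is a sound kernel $w$ with support $F$ such that $G_S(y)=w(S)y$ near 0.

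*Step 5: linearity everywhere.* Fix $S$, and suppose that $G_S$ and $G_{S^c}$ equal $w(S)y$ on the closed interval between 0 and some $s\ne0$. We extend this identity to a neighbourhood of $s$.

The game $r=s(e_S+e_{S^c})$ satisfies $wr\in K$, where the product is pointwise. By the independence in Step 4, we can perturb $r$ slightly, keeping $wr\in K$ and $r(S)=s$, so that $r(S^c)$ lies strictly between 0 and $s$. Now every $G_T$ with $T\ne S$ equals $w(T)y$ near $r(T)$.

Choose $z\in K$ with $z_S=1$. For $y$ near $s$, put
$$\gamma=wr+\big(G_S(y)-w(S)s\big)z\in K.$$
Define $r'\in V_0$ by $r'(S)=y$, by $r'(T)=\gamma_T/w(T)$ for the other $T\in F$, and by zero elsewhere. Then $G(r')=\gamma$. For all but finitely many such $y$, fact $(*)$ shows that replacing $w(S)$ by $G_S'(y)$ gives a sound kernel.

This kernel cannot have support $F\setminus\{S\}$. That family contains two singletons and is not closed under complements, which Theorem 9 excludes. So its support is $F$, and $G_S'(y)=w(S^c)=w(S)$.

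By continuity, $G_S(y)=w(S)y$ near $s$. The same argument applies to $S^c$. The interval on which both identities hold therefore has no finite endpoint, and $G_S(y)=w(S)y$ on $\mathbb R$.

*Step 6: the explanation and the losses.* Equation (6) is now the normal equation for $A_w$. Hence $\phi=A_w$ on $V_0$, and on all games by Lemma 10.

Given $s,t\in\mathbb R$, choose an affine game $p$ with $p(S)=t$ and $p(S^c)=0$. Since $A_w(e_S+e_{S^c})=0$, the surrogate fitted to $p+s(e_S+e_{S^c})$ is $p$. Equation (5) becomes
$$\pi(S)g_S(t+s,t)=G_{S^c}(s)=w(S)s.$$
Thus $\pi(S)g_S(y,t)=w(S)(y-t)$. Integrating in $t$ gives $\pi(S)\ell_S(y,t)=\tfrac12w(S)(y-t)^2$. Together with Theorem 9, this proves (b). ∎

## 5.2 Intermediate results

**Lemma 10.** Let $\phi$ be a consistent surrogate explanation, with any number of features.

- (a) $\phi(v+t+a)=\phi(v)+a$ for all constants $t$ and all $a\in\mathbb R^d$.
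- (b) $F$ is identifying, $\phi(0)=0$, and null features receive zero.
- (c) $\Omega(\theta_0,\theta)$ is finite and depends only on $\theta_0$ and $\theta(N)$.

*Proof.* (a) A constant changes no contribution. Adding $a_i1_{\{i\}}$ changes only $D_iv$, so it changes only $\phi_i$. By local accuracy the change is $a_i$.

(b) If $a\in E$ vanishes on $F$, then $\phi(a)=\phi(0)$, so $a=0$ by (a). For $v=0$ the objective is nonnegative and vanishes at $\theta=0$. Hence $\phi(0)$ vanishes on $F$, and so $\phi(0)=0$. The last claim follows from marginality.

(c) Identify $(\theta_0,\theta)$ with an affine game $p$. By (a) and (b), the surrogate fitted to $p$ is $p$ itself. So $\Omega(p)$ is finite, and
$$\Omega(p)\le\Omega(p')+\sum_S\pi(S)\ell_S(p(S),p'(S))\qquad\text{whenever }p'-p\in E.$$
The same holds with $p$ and $p'$ exchanged. Since $g_S$ is continuous and vanishes on the diagonal, both sums are $o(\|p'-p\|)$ as $p'\to p$. Thus $\Omega$ has derivative zero on each coset of $E$, so it is constant there. ∎

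**Lemma 11.** Let $F\subseteq2^N$, let $\mathcal A$ be a linear space of affine games, and let $K\subseteq\mathbb R^F$ be the orthogonal complement of their restrictions to $F$. Let each $G_S$ be continuous and nondecreasing. Suppose that $G(r)\in K$, that all $w(S)=G_S'(r(S))$ exist, and that no nonzero $a\in\mathcal A$ vanishes on the support of $w$.

If $u$ is a game and $a_s\in\mathcal A$ satisfy $G(r+su-a_s)\in K$ for all $s$, then $a_0=0$. As $s\to0$, the quotient $a_s/s$ tends to the $w$-weighted least squares approximation of $u$ in $\mathcal A$.

*Proof.* For $a,b\in\mathcal A$, put
$$H_s(a,b)=\sum_S\big[G_S\big((r+su-a)(S)\big)-G_S(r(S))\big]\,b(S).$$
Then $H_s(a_s,\cdot)=0$. For $a\ne0$, every term of $H_0(a,a)$ is nonpositive and at least one is negative.

Given $\varepsilon>0$, compactness gives $H_s(a,a)<0$ on the sphere $\|a\|=\varepsilon$ for all small $s$. Since $H_s(ta,a)$ is nonincreasing in $t$, it follows that $\|a_s\|<\varepsilon$. Hence $a_0=0$ and $a_s\to0$.

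The bracket in $H_s(a_s,b)$ can therefore be written as $w_s(S)\,(su-a_s)(S)$ with $0\le w_s(S)\to w(S)$. So $a_s/s$ solves the normal equations for the weights $w_s$. Their matrix converges to an invertible matrix, and the claim follows. ∎

**Lemma 12.** Let $U$ be a convex, relatively open subset of a subspace $K\subseteq\mathbb R^F$. Obtain $U^\circ$ from $U$ by removing finitely many affine hyperplanes of $K$. Suppose that the coordinates indexed by $Q\subseteq F$ are linearly independent on $K$, and let $S\in Q$.

Let $h$ be continuous on the interval $I=\{\gamma_S:\gamma\in U\}$. If on $U^\circ$ the derivative $h'(\gamma_S)$ exists and is determined by $(\gamma_T)_{T\in Q\setminus\{S\}}$, then $h$ is affine on $I$.

*Proof.* The projection of $U$ to $\mathbb R^Q$ is open. A fibre misses $U^\circ$ only if it lies in one removed hyperplane, which is then the preimage of a hyperplane of $\mathbb R^Q$. So every point of the projection outside finitely many hyperplanes comes from $U^\circ$.

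Take an open box in the projection, and two values $x,x'$ of its $S$-coordinate outside a finite exceptional set. We can choose the other coordinates $z$ so that both $(x,z)$ and $(x',z)$ avoid the hyperplanes. Then $h'(x)=h'(x')$. By continuity, $h$ is locally affine, and hence affine. ∎

## 5.3 Infinite weights

We now allow $\pi(S)=\infty$ in Definition 4. This means that the term for $S$ is replaced by the constraint $\theta(S)=v(S)-v(\emptyset)$.

Let $B_1,\dots,B_m$ be an ordered partition of $N$, and put $P_k=B_1\cup\dots\cup B_k$. Given an explanation on each block, their *concatenation* explains the features of $B_k$ by applying the $k$-th explanation to the game $A\mapsto v(P_{k-1}\cup A)$.

**Theorem 13.** The consistent surrogate explanations with weights in $[0,\infty]$ are exactly the concatenations of consistent surrogate explanations with finite weights.

Blocks with at least three features are thus described by Theorem 7. Nonlinearity can occur only in blocks of two features.

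*Proof.* A concatenation is consistent. It is realised by putting infinite weights on the sets $P_k$, placing the weights and losses of block $k$ on the sets $P_{k-1}\cup A$, and omitting the regularisers, as Lemma 10(c) allows.

Conversely, let $\phi$ be consistent. Parts (a) and (b) of Lemma 10 hold with the same proof. Let $\pi(P)=\infty$.

For $T\not\subseteq P$, the game $u(S)=\mathbf 1[T\subseteq S]$ has nonnegative contributions and vanishes at $\emptyset$ and $P$. Each $\phi_i(v+tu)$ is nondecreasing in $t$, while their sum over $i\in P$ is constant. So each of these is constant. Such games $u$ span the games that vanish on all subsets of $P$. Hence for $i\in P$, the value $\phi_i(v)$ depends only on $v$ on subsets of $P$.

The same argument with $u(S)=-\mathbf 1[S\subseteq T]$, for $T\not\supseteq P$, shows that for $i\notin P$ it depends only on $v$ on supersets of $P$. So no set incomparable with $P$ has infinite weight. The sets of infinite weight therefore form a chain $P_1\subset\dots\subset P_{m-1}$. Put $P_0=\emptyset$ and $P_m=N$.

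Let $B=P_k\setminus P_{k-1}$. For a game $u$ on $B$, put $v_u(S)=u(S\cap B)$ and $\phi^B(u)=\phi(v_u)|_B$. For $i\in B$, the value $\phi_i(v)$ depends only on $v$ between $P_{k-1}$ and $P_k$. Hence $\phi$ is the concatenation of the consistent explanations $\phi^B$.

Features outside $B$ are null in $v_u$ and receive zero. Every $\theta$ supported on $B$ with $\theta(B)=u(B)-u(\emptyset)$ meets all constraints for $v_u$. So $\phi^B(u)$ minimises the objective over these $\theta$. Group its terms by $S\cap B$. Positive combinations of losses are losses, so $\phi^B$ is a surrogate explanation with finite weights. ∎

As an application, consider the asymmetric Shapley values of Frye, Rowat and Feige [13] that average the marginal vectors uniformly over all orderings compatible with a causal partial order.

**Corollary 14.** These values form a surrogate explanation with weights in $[0,\infty]$ if and only if the partial order is layered. This means that $N$ splits into antichains $B_1,\dots,B_m$, with each element of $B_k$ preceding each element of $B_{k+1}$.

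*Proof.* For a layered order, concatenate the Shapley values of the layers.

Conversely, apply Theorem 13. Testing on $e_{P_k}$ shows that $P_k$ is an initial segment of every compatible ordering. So earlier blocks precede later blocks, and each block explanation is the asymmetric Shapley value of the induced order. It depends exactly on the down-sets of that order.

For a block with at least three features, Theorem 7 shows that these down-sets form a chain or are closed under complements. The block is then totally ordered or an antichain. This is automatic for smaller blocks, so the order is layered. ∎

# 6 Surrogates without local accuracy

## 6.1 The loss and the regulariser

LIME is usually run without the local accuracy constraint. In this chapter, $\phi(v)$ is the $\theta$-part of the unique minimiser of
$$\sum_{S\subseteq N}\rho_S\big(v(S)-\theta_0-\theta(S)\big)+\Omega(\theta)\qquad\text{over }(\theta_0,\theta)\in\mathbb R\times\mathbb R^d.\tag{7}$$
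A positive kernel has been absorbed into the functions $\rho_S$. We assume that each $\rho_S$ is continuously differentiable, that $\rho_S(0)=\rho_S'(0)=0$, and that $\rho_S''>0$ outside a finite set.

The regulariser $\Omega:\mathbb R^d\to[0,\infty)$ is convex. We assume that it is *non-degenerate*: it is differentiable at $\phi(v^*)$ for at least one game $v^*$. This is automatic for ridge regression. For the lasso, it asks that some game has no zero attribution.

We view a positive function $w$ on $2^N$ as a probability distribution after normalising. It has *affine conditionals* if for each $i$,
$$p_i(S)=\frac{w(S+i)}{w(S)+w(S+i)}$$
is an affine function of $1_S$ for $S\subseteq N-i$.

**Theorem 15.** Let $d\ge5$. The explanation defined by (7) is consistent if and only if:

- (a) $\rho_S(y)=\frac12w(S)y^2$ for a positive $w$ with affine conditionals;
- (b) there are nondecreasing functions $\zeta_i$ with $\phi_i(a)=\zeta_i(a_i)$ for all $a\in\mathbb R^d$.

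In that case
$$\phi_i(v)=\zeta_i\!\left(\frac{\sum_Sq_i(S)D_iv(S)}{\sum_Sq_i(S)}\right),\qquad q_i(S)=\frac{w(S)\,w(S+i)}{w(S)+w(S+i)}.\tag{8}$$
If $\Omega$ is a positive multiple of $\|\theta\|_2^2$ or $\|\theta\|_1$, then $\phi$ is consistent if and only if (a) holds with $w$ a product distribution.

We first need the analogue of the balance equations. Let $B_wv$ be the slope vector of the unconstrained $w$-weighted least squares fit. Write $\sigma_i=1$ if $i\in S$ and $\sigma_i=-1$ otherwise, and put $\sigma_0=1$.

**Lemma 16.** The map $B_w$ gives zero to null features if and only if $w$ has affine conditionals. In that case $(B_wv)_i$ is the quotient in (8), and
$$\delta_i\,\mathbb E[\sigma_i\mid\sigma_j,\ j\ne i]=\sum_{j\in\{0\}\cup N,\ j\ne i}c_{ij}\sigma_j\tag{9}$$
for suitable $c_{i0}$. Here $\delta_i=L_{ii}$ and $c_{ij}=-L_{ij}$ for $i,j\in N$, where $L$ is the inverse covariance matrix of $(\sigma_1,\dots,\sigma_d)$.

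*Proof.* The $i$-th slope is a positive multiple of $\sum_Sw(S)v(S)\xi_i(S)$, where $\xi_i=(L(\sigma-\mathbb E\sigma))_i$. If it vanishes on all games $e_S+e_{S+i}$, then $\xi_i$ has conditional mean zero given the other coordinates. This is (9), so the conditionals are affine.

Conversely, if $p_i$ is affine, then so is $\mathbf 1[i\in S]-p_i(S-i)$. The normal equation in this direction reads $\sum_Sq_i(S)\big(D_iv(S)-(B_wv)_i\big)=0$. ∎

*Proof of Theorem 15.* Let $\phi$ be consistent. Condition (b) follows by applying consistency to the games $a$. We prove (a).

*Step 1: removing the regulariser.* Let $\theta^*=\phi(v^*)$, and let $r^*$ be the residual of this fit. Put
$$G_S(y)=\rho_S'(r^*(S)+y)-\rho_S'(r^*(S)).$$
Let $\mathcal A$ be the space of all affine games, $K$ its orthogonal complement, and $Z=\{r:G(r)\in K\}$. Since $\Omega$ is convex and differentiable at $\theta^*$, the optimality conditions give
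$$\phi(v^*+r)=\theta^*\iff r-t\in Z\text{ for some constant }t.\tag{10}$$
Each coset of $\mathcal A$ meets $Z$ exactly once, at the minimiser on that coset of the strictly convex, coercive function $r\mapsto\sum_S\int_0^{r(S)}G_S$.

Let $r\in Z$ and let $i$ be null in $u$. Choose a constant $t$ and $a\in\mathbb R^d$ with $r+u-t-a\in Z$. We claim that $a_i=0$.

The game $v^*+r-a_i1_{\{i\}}$ has the same contributions of $i$ as $v^*+r+u-a$. For $j\ne i$, it has the same contributions of $j$ as $v^*+r$. By marginality and (10), its explanation is $\theta^*$. So $r-a_i1_{\{i\}}$ lies in $Z$ up to a constant. As $r$ is the only point of $Z$ in its coset, $a_i=0$.

*Step 2: the loss is quadratic.* Let $h_S=G_S^{-1}$ and $U=K\cap\prod_SG_S(\mathbb R)$. For $\gamma\in U$ outside finitely many hyperplanes, all $w_\gamma(S)=1/h_S'(\gamma_S)$ exist and are positive. By Step 1 and Lemma 11, $B_{w_\gamma}$ gives zero to null features. So $w_\gamma$ has affine conditionals.

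Fix $S$, and take a three-dimensional subcube $Q$ containing $S$, with $i$ as one of its directions. The alternating sum of $p_i$ over its four edges in direction $i$ is zero. This determines $h_S'(\gamma_S)$ from the other seven coordinates in $Q$.

A nonzero affine game is nonzero on at least $2^{d-1}>8$ sets, so the eight coordinates in $Q$ are linearly independent on $K$. By Lemma 12, there is a positive $w$ with affine conditionals such that $G(r)=wr$ for all $r\in Z$.

Thus $Z\subseteq\{r:wr\in K\}$. Both sets meet each coset of $\mathcal A$ exactly once, so they are equal. In particular, $r(S)$ takes every real value on $Z$, and $G_S$ is linear on $\mathbb R$. Since $\rho_S(0)=\rho_S'(0)=0$, we obtain (a).

*Step 3: the converse.* Under (a), minimising over $\theta_0$ turns (7), up to a constant, into
$$\tfrac12(\theta-B_wv)^TM(\theta-B_wv)+\Omega(\theta),$$
where $M$ is a positive multiple of $L^{-1}$. Hence $\phi(v)=\phi(B_wv)$. With (b) and Lemma 16 this gives (8), which is consistent.

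*Step 4: ridge and lasso.* Assume (a). For $\Omega=\frac\tau2\|\theta\|_2^2$ we have $\phi(a)=(I+\tau M^{-1})^{-1}a$. For $\Omega=\tau\|\theta\|_1$ we have $\phi(a)=a-\tau M^{-1}\operatorname{sign}(a)$ when all $|a_j|$ are large. In both cases (b) forces $L$ to be diagonal, and then $w$ is a product distribution by (9).

For a product distribution, the problem separates into coordinates. Each $\zeta_i$ is then a linear shrinkage or a soft threshold, so (b) holds. ∎

Li et al. [10] conjecture that their explanation with loss $|y-t|^p$, $1<p<\infty$, and kernel $\omega^{|S|}(1-\omega)^{d-|S|}$ is linear only for $p=2$. They show that $D_iv\ge0$ implies $\phi_i(v)\ge0$ for this explanation. If it is linear, it is therefore consistent. So Theorem 15 proves their conjecture for $d\ge5$.

## 6.2 The kernel

It remains to describe the kernels with affine conditionals. On a block of $m$ features there are three families.

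- **Ising paths:** $\log w=J_0\sigma_1+\sum_{k=1}^{m-1}J_k\sigma_k\sigma_{k+1}+J_m\sigma_m$.
- **Ising cycles:** $\log w=\sum_{k=1}^mJ_k\sigma_k\sigma_{k+1}$, with $\sigma_{m+1}=\sigma_1$.
- **Urn kernels:** $w(S)=\prod_{s=0}^{|S|-1}\frac{\alpha+\beta s}{1-\alpha-\beta s}$, with $0<\alpha+\beta s<1$ for $0\le s<m$.

The first two have affine conditionals because $\tanh(J\sigma+J'\sigma')$, like every odd function of two signs, is linear. For the third, $p_i(S)=\alpha+\beta|S|$. The symmetric kernels that respect null features were studied in [7].

**Proposition 17.** A positive $w$ has affine conditionals if and only if it is a product over disjoint blocks of features in which each factor, up to scaling, renumbering and sign changes $\sigma_k\mapsto-\sigma_k$, is:

- an Ising path, an Ising cycle or an urn kernel; or
- a kernel with affine conditionals on at most four features.

*Proof.* Products and sign changes preserve affine conditionals, which gives one direction.

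For the other, use (9) and join $i,j\in N$ when $c_{ij}\ne0$. The conditionals determine $w$ and involve only neighbours, so $w$ factors over the components. Let $C$ be a component with at least five features. We also count $0$ as a neighbour of $i$ when $c_{i0}\ne0$.

Suppose that every $i\in C$ has at most two neighbours. The conditional log-odds of $\sigma_i$ are then an odd function of at most two signs, hence linear in them. So $\log w$ is quadratic on $C$, with terms only along edges, and the factor is an Ising path or cycle.

Otherwise, take adjacent $i,j\in C$. Put $c=c_{ij}$ and $u_i=\sum_{k\ne i,j}c_{ik}\sigma_k$, including $k=0$. By (9), the conditional odds ratio of $(\sigma_i,\sigma_j)$ is
$$1+\frac{4c\,\delta_i}{(\delta_i-c)^2-u_i^2}.$$
It is symmetric in $i$ and $j$, so
$$\delta_i+\frac{c^2-u_i^2}{\delta_i}=\delta_j+\frac{c^2-u_j^2}{\delta_j}.\tag{11}$$
Put $\delta_0=1$ and $\eta_{ik}=c_{ik}/\sqrt{\delta_i\delta_k}$. Comparing coefficients of $\sigma_k\sigma_l$ gives (4) for adjacent $i,j$, now allowing $k$ or $l$ to be 0.

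If $i$ has at least three neighbours, (4) shows that each neighbour $j\in C$ is adjacent to all the others. So $j$ also has at least three neighbours, and it follows that $C$ is a clique.

For $i\ne j$ in $C$, there are at least three ratios $\eta_{ik}/\eta_{jk}$ with $k\in C-i-j$, and any two have product 1. They therefore share a value $\varepsilon_{ij}=\pm1$. Equation (4) also gives $\eta_{i0}=\varepsilon_{ij}\eta_{j0}$. In particular, all $|\eta_{ij}|$ within $C$ agree.

Label one feature of $C$ as 1, and change signs so that $\eta_{1k}>0$ for all $k\in C-1$. Then $\eta_{jk}$ has sign $\varepsilon_{1j}$ for $j,k\ne1$. By symmetry, this sign does not depend on $j$. If it is negative, change the sign of $\sigma_1$.

Now all $\eta_{ij}$ within $C$ equal one number $\eta$, and all $\eta_{i0}$ agree. The constant term of (11) gives $(1-\eta^2)(\delta_i-\delta_j)=0$. As $L$ is positive definite, $\eta^2<1$, so all $\delta_i$ agree. Equation (9) now says that $p_i(S)=\alpha+\beta|S\cap C|$ for all $i\in C$, so the factor is an urn kernel. ∎

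# 7 Conclusion

## 7.1 Summary

We classified the surrogate explanations that satisfy local accuracy and consistency. For finite weights and $d\ge3$, they are the path explanations, the cycle explanations, the Shapley values and one further family on four features. Infinite weights only add concatenations. The counterexample of van Batenburg is the cheapest member of this list, and KernelSHAP is the most expensive. For $d\ge5$ and finite weights, the choices of Lundberg and Lee are forced as soon as more than $d^2-d+2$ coalitions are used.

Without local accuracy, consistency still forces the squared loss in the setting of Chapter 6. With a ridge or lasso penalty, it leaves only shrunken weighted Banzhaf values.

We have not classified losses with corners, such as the absolute loss. In Chapter 6 we have not treated zero weights or nonconvex regularisers, and we have not listed the blocks with at most four features.
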